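# How Short Can the Blocks Be in Block Stationary ICA?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study square ICA with sources that are iid within a block and whose laws are redrawn, from an unknown distribution, in every block. Three observations per block identify the mixing matrix whenever any block length does, without moment assumptions. Two observations can fail, even for symmetric sources. For two sources, they can confuse exactly those pairs of mixing matrices whose reflections generate a finite group. Identifiability at length three is costly. For a rotation of two sub-Gaussian sources with unknown block means and variance contrast Δ, the minimax number of blocks lies between exp(c/Δ) and exp(C/Δ⁶). At every fixed length of four or more, it is of order Δ⁻⁴.

## 1 Introduction

Let $X=AS$, where $A\in\mathbb R^{m\times m}$ is invertible and $S$ has independent, nonconstant components. With iid observations, $A$ is identifiable when at most one source is Gaussian [2]. Block stationary ICA also exploits changes of the source laws over time. Pham and Cardoso [3] jointly diagonalize the block covariances. The ICA paper in the workshop volume [1] replaces them by the Fisher information-like matrices of [4], to extract more contrast from each block. Those matrices are estimated by kernel smoothing inside a block, which calls for long blocks. We ask how far any method can reduce this requirement.

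Other work treats nonlinear mixing [5], group-wise noise [6], and the sample complexity of Gaussian models with several environments [7]. The closest formulation to ours is the exchangeable one of [8, 9]. In [8], two observations per environment identify a causal graph when its mechanisms vary independently. Thresholds on the group size are also known for recovering a mixture of $k$ laws [10], but they grow with $k$.

Here the number of regimes may be infinite, and we only want $A$. Four observations are the natural baseline, since kernel measures of dependence have unbiased estimators of degree four [11]. We show that the threshold for identifiability is three, while in the two-source problem of Theorem 3 the threshold for polynomial sample size is four. To our knowledge both thresholds are new.

## 2 Block stationary ICA with short blocks

### 2.1 The model

A *profile* is a random tuple $\mu=(\mu_1,\dots,\mu_m)$ of laws on $\mathbb R$, with arbitrary dependence between its entries. Given $\mu$, draw all $s_i(t)\sim\mu_i$ independently and observe $X_t=AS(t)$ for $t=1,\dots,b$. Write $P_b(A,\mu)$ for the unconditional law of this block, and $\sigma_i^2$ for the variance of $\mu_i$. The data are independent blocks.

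These sources are autoregressions of order zero, so our negative results apply to the model of [1]. Our positive results use independence within blocks.

Call $\mu$ *separable* if:

1. no $\mu_i$ is almost surely a point mass;
2. there are no $i\ne j$ and constant $c>0$ such that, almost surely, $\mu_i$ and $\mu_j$ are Gaussian (possibly degenerate) with $\sigma_i^2=c\sigma_j^2$.

Both conditions are necessary at every block length. If the first fails, we can add source $i$ to another source. If the second fails, we can rescale and rotate the two sources.

Let $G(A,A')$ be the group generated by the matrices $A\Sigma A^{-1}$ and $A'\Sigma A'^{-1}$, where $\Sigma$ is diagonal with entries $\pm1$. Let $R_\theta$ be the planar rotation by $\theta$, and $\varphi$ the standard normal density.

### 2.2 The results

**Theorem 1.** *Let $\mu$ be separable, and suppose $P_b(A,\mu)=P_b(A',\mu')$ for an invertible $A'$ and any profile $\mu'$.*

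*(a) If $b\ge3$, then $A'$ equals $A$ up to the order and scaling of its columns.*

*(b) If $b=2$, then $G(A,A')$ is finite.*

**Theorem 2.** *Let $m=2$.*

*(a) For every $\theta\in\pi\mathbb Q$, some separable profile satisfies $P_2(R_\theta,\mu)=P_2(I,\mu)$. Its laws are translates of finitely many smooth positive sub-Gaussian densities, and $\sigma_1^2/\sigma_2^2$ is not constant.*

*(b) For $\theta=\pi/4$, the equality also holds for a separable profile whose laws have smooth densities symmetric about zero.*

For the quantitative result, let $m=2$ and $A=R_\theta$. Let $\mathcal Q(\Delta)$ contain the profiles with

$$\int e^{(x-\operatorname{mean}\mu_i)^2/4}\,\mu_i(dx)\le2\ \text{ a.s. for }i=1,2,\qquad E(\sigma_1^2-\sigma_2^2)^2\ge\Delta^2 .$$

Let $L_b(\Delta)$ be the least number of blocks from which some estimator finds $\theta$ modulo $\pi/2$ to within $\pi/16$, with probability at least $2/3$, for all $\theta$ and all $\mu\in\mathcal Q(\Delta)$. Below, $c$ and $C$ in bounds denote positive absolute constants.

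**Theorem 3.** *For all sufficiently small $\Delta$,*

$$L_2(\Delta)=\infty,\qquad e^{c/\Delta}\le L_3(\Delta)\le e^{C/\Delta^6},\qquad L_b(\Delta)=\Theta_b(\Delta^{-4})\quad(b\ge4).$$

## 3 Identifiability

### 3.1 A characterization of Gaussian laws

Maxwell's theorem says that a rotation invariant product law is Gaussian. We need a version for mixtures. Its second step adapts Hedenmalm's proof of Beurling's uncertainty principle [12].

**Lemma 1.** *Let $D_i=s_i(1)-s_i(2)$. If the unconditional law of $(D_1,D_2)$ is rotation invariant, then $\mu_1$ and $\mu_2$ are almost surely Gaussian with equal variances.*

*Proof.* Let $\nu_i$ be the conditional law of $D_i$, convolved with $\mathcal N(0,2)$. Its characteristic function $g_i(s)=|\hat\mu_i(s)|^2e^{-s^2}$ lies in $[0,e^{-s^2}]$. By assumption $E[g_1(s)g_2(t)]=\Psi(s^2+t^2)$ for a continuous $\Psi$.

*Step 1: exponential moments.* For fixed $s$, the map $t\mapsto\Psi(s^2+t^2)$ is the Fourier transform of the positive measure $E[g_1(s)\nu_2]$. Let $\Psi_\chi(u)=\int\Psi(u+v)\chi(v)\,dv$, where $\chi$ is a smooth probability density with compact support in $(0,\varepsilon)$. For $u>0$, the map $t\mapsto\Psi_\chi(u+t^2)$ is smooth and positive definite. Its derivative of order $2k$ at zero gives $(-1)^k\Psi_\chi^{(k)}(u)\ge0$.

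Letting $\varepsilon\to0$ shows that $\Psi$ is completely monotone. By Bernstein's theorem, $\Psi(u)=\int_{[0,\infty)} e^{-uv}\Pi(dv)$ for a probability measure $\Pi$. Hence $E[g_1(s)\nu_2]=\int e^{-s^2v}\mathcal N(0,2v)\,\Pi(dv)$, and

$$E\int g_1(s)\cosh(ysx)\,\nu_2(dx)=\Psi((1-y^2)s^2),\qquad 0\le y<1.\tag{1}$$

*Step 2: continuation.* Fix an integer $k\ge1$ and put

$$F(\lambda)=\int_0^\infty\!\!\int s^{2k-1}g_1(s)\cos(\lambda sx)\,\nu_2(dx)\,ds .$$

By (1), $EF(iy)=c_k(1-y^2)^{-k}$ with $c_k<\infty$. Thus $\int_0^1(1-y)^kF(iy)\,dy$ is almost surely finite. Since $F(iy)$ increases with $y$, the function $F$ is holomorphic on $|\operatorname{Im}\lambda|<1$ and

$$|F(\lambda)|\le F(i|\operatorname{Im}\lambda|)\le K(1-|\operatorname{Im}\lambda|)^{-k-1}\tag{2}$$

for a finite random $K$. The same holds for the function $\tilde F$ obtained by exchanging the sources. For real $\lambda\ne0$, a change of variable gives

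$$J(\lambda):=(1+\lambda^2)^kF(\lambda)=(1+\lambda^{-2})^k\tilde F(1/\lambda).$$

The last expression is holomorphic outside the discs $|\lambda\pm i/2|\le1/2$, including at infinity. This region meets the strip in two components, each containing a real half-line. So $J$ extends to an even holomorphic function on the Riemann sphere minus $\{\pm i\}$. Near $i$,

$$(1-\operatorname{Im}\lambda)+|\lambda|^2\bigl(1-|\operatorname{Im}(1/\lambda)|\bigr)=|\lambda-i|^2.$$

One of the two bounds (2) therefore gives $J(\lambda)=O(|\lambda-i|^{-2k-2})$, so the singularity is at worst a pole. But $J(iy)\ge0$ and $EJ(iy)=c_k$ for $0\le y<1$. Fatou's lemma excludes a pole almost surely, and Liouville's theorem makes $J$ constant.

*Step 3: moments.* Almost surely, for every $k\ge1$,

$$J(\tan\vartheta)=\int_0^\infty r^{2k-1}g_1(r\cos\vartheta)g_2(r\sin\vartheta)\,dr$$

does not depend on $\vartheta$. A continuous function of $u=r^2$ bounded by $e^{-u}$ is determined by its moments. Hence $g_1(s)g_2(t)=g_1(\sqrt{s^2+t^2})$, which forces $g_1(s)=g_2(s)=e^{-vs^2}$. Cramér's theorem, that the convolution factors of a Gaussian law are Gaussian, finishes the proof. ∎

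### 3.2 Proof of Theorem 1

We use the theorem of Eaton and Perlman [13]: an infinite irreducible subgroup of $O(V)$ generated by reflections is dense. Join two vectors when they are not orthogonal. Reflections whose normals form a connected graph act irreducibly on the span of those normals.

*Reduction to orthogonal matrices.* Exchanging two values of one source preserves the block law. Hence the law of $D=X_1-X_2$ is invariant under $G=G(A,A')$. The span of its support is invariant under every $A\Sigma A^{-1}$, so it is spanned by columns of $A$. By the first separability condition it is $\mathbb R^m$.

It follows that $G$ is bounded. Otherwise there are $g_n\in G$ with $\|g_n\|\to\infty$ and $g_n/\|g_n\|\to g\ne0$. Since $g_nD$ has the law of $D$, we get $gD=0$ almost surely, a contradiction.

So $G$ preserves an inner product, in which the columns of each mixing matrix are orthogonal. After rescaling the sources and changing coordinates, $A=I$ and $A'$ has orthonormal columns $a_j$. The connected components of $\{e_i\}\cup\{a_j\}$ span mutually orthogonal coordinate subspaces.

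*(b)* If $G$ is infinite, then so is the group of some component, whose span $V$ has dimension at least two. The law of $D$ is then $O(V)$-invariant, and Lemma 1 contradicts separability.

*(a)* We may take $b=3$. If $A'$ is not a signed permutation, some $\gamma=\langle e_i,a_j\rangle$ has $0<|\gamma|<1$. Let $V$ be the span of their component. Put

$$\alpha=(1,-1,0)/\sqrt2,\qquad\alpha'=(1,0,-1)/\sqrt2,\qquad W=\operatorname{span}(\alpha,\alpha').$$

View the block as a vector in $\mathbb R^m\otimes\mathbb R^3$. Its law is invariant under the reflections with normals $u\otimes\alpha$ and $u\otimes\alpha'$, for $u$ in the component. These normals are connected and span $V\otimes W$. Their inner products include both $\gamma$ and $\gamma/2$.

If they generated a finite group, we would have $\gamma=\cos\vartheta=2\cos\vartheta'$ with $\vartheta,\vartheta'\in\pi\mathbb Q$. The second expression makes $\gamma$ an algebraic integer. The first puts all its conjugates in $[-1,1]$. Its norm would be a nonzero integer of modulus less than one, which is impossible.

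The block law is therefore $O(V\otimes W)$-invariant. In particular, two coordinates of $D$ have a rotation invariant joint law. Lemma 1 again contradicts separability. ∎

For $m=2$, the same normalization turns any pair with finite $G(A,A')$ into $(I,R_\theta)$ with $\theta\in\pi\mathbb Q$. So Theorem 2(a) is the exact converse of Theorem 1(b) for two sources.

## 4 Examples with two observations

### 4.1 Proof of Theorem 2(a)

The idea is that a signed measure can become positive after Gaussian smoothing. Its negative atoms can then cancel the features that reveal the source axes.

Let $w(z)=e^{-|z|}$ on $\mathbb R^2$. Call $f$ *tame* if $f/w$ is bounded. Translates of tame functions are tame. Write

$$[v,f]=\int\bigl(\delta_{z+v/2}\otimes\delta_{z-v/2}+\delta_{z-v/2}\otimes\delta_{z+v/2}\bigr)f(z)\,dz .$$

Call $\nu=\nu_1\otimes\nu_2$ *admissible* if each $\nu_i$ is a finitely supported signed measure with $\nu_i*\varphi>0$. Let $\nu^z$ be its translate by $z$. Let $\mathcal C$ be the convex cone generated by

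$$\int\nu^z\otimes\nu^z\,f(z)\,dz\qquad(\nu\text{ admissible},\ f\ge0\text{ tame})\tag{3}$$

and by the terms $[0,g]$, with $g$ tame of either sign. For $e\in\{e_1,e_2\}$ and tame $f\ge0$, we have three facts.

**(i)** $[ae,f]\in\mathcal C$ for every $a$. Take $\nu=\delta_{ae/2}+\delta_{-ae/2}$.

**(ii)** For $a,a'>0$ there are tame $f_1,f_2\ge0$ with
$$[(a,a'),w]+[(a,-a'),w]+[ae_1,f_1]+[a'e_2,f_2]\in\mathcal C .$$
Take unit masses at the four points $(\pm a/2,\pm a'/2)$, and $f=w$. The four terms are the diagonals and sides of this rectangle.

**(iii)** $\kappa[e,w]-[ae,f]\in\mathcal C$ whenever $0<a<1$ and $\kappa>0$.

To prove (iii), note that for every $\eta>0$ the function $\exp(ax-a^2/2)-\eta\exp(x-1/2)$ is bounded above. So $\nu=\delta_0-\varepsilon\delta_{ae}+\varepsilon\eta\delta_e$ is admissible for small $\varepsilon$. With the weight $f(z+ae/2)/\varepsilon$, formula (3) gives

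$$-[ae,f]+\eta[e,f']-\varepsilon\eta[(1-a)e,f'']\in\mathcal C,$$

where $f'$ and $f''$ are fixed translates of $f$. Choose $\eta$ so that $\eta f'\le\kappa w$, and apply (i) twice.

Now choose $N$ divisible by four with $N\theta\in2\pi\mathbb Z$. Identify $\mathbb R^2$ with $\mathbb C$ and put $T=\frac12\sum_{\zeta^N=1}[\zeta,w]$. Apply (ii) to each of the $N/4-1$ roots in the open first quadrant. Cancel the side terms by (iii) with $\kappa=1/N$. What remains of $T$ is a positive multiple of $[e_1,w]+[e_2,w]$, which (i) supplies. Thus $T\in\mathcal C$.

For large $\Lambda$, the measure $T+\Lambda[0,w]$ is a finite sum of terms (3), because $\delta_0$ is admissible. Convolve it with $\varphi^{\otimes4}$ and normalize. The result is a law $P_2(I,\mu)$ whose source densities are normalized translates of the $\nu_i*\varphi$. It is invariant under $R_\theta$, because $w$ is radial.

The last use of (i) gives positive probability to non-Gaussian blocks with variances $(5/4,1)$, and also to ones with variances $(1,5/4)$. So $\mu$ is separable and its variance ratio is not constant. ∎

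### 4.2 Proof of Theorem 2(b)

We seek a profile $(\nu,\nu)$ with $\nu$ symmetric. Its block law is $E\nu^{\otimes4}$. Let $\Gamma_0$ be the group of signed permutations of $\mathbb R^4$. Let $\Gamma$ be generated by $\Gamma_0$ and

$$H(x)=(x_1+x_2,\ x_1-x_2,\ x_3+x_4,\ x_3-x_4)/\sqrt2 .$$

It suffices to make $E\nu^{\otimes4}$ invariant under $\Gamma$, with $\nu$ non-Gaussian with positive probability. Inspection of $H$ gives two facts.

- $\Gamma$ transitively permutes the 48 signed permutations of $(1,0,0,0)$, $(1,1,1,1)/2$ and $(1,1,0,0)/\sqrt2$. These are the normalized roots of $F_4$. In particular $\Gamma$ is finite.
- $\Gamma$ preserves the set of signed permutations of vectors of the forms $(a,a,a',a')$ and $(a,a',0,0)$.

Write $h\equiv h'$ if $h-h'$ is $\Gamma$-invariant. Put $u_a(x)=\cos ax$. Products of one-variable functions will denote symmetrized four-fold tensor products, with factors $1$ omitted. Thus $q^4=q^{\otimes4}$, and the *monomial* $u_{a_1}u_{a_2}u_{a_3}u_{a_4}$ is the $\Gamma_0$-average of $\exp(i\sum a_jx_j)$. The sum of the monomials over a $\Gamma$-orbit is invariant. The first fact therefore gives

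$$u_{\sqrt2a}+2u_{a/\sqrt2}^4+3u_a^2\equiv0.\tag{4}$$

Fix a smooth, even, compactly supported $\psi:\mathbb R\to[0,1]$ equal to $\cos$ near zero. Put $K=u_1^4-\psi^4$. This function has bounded derivatives and vanishes near the origin.

Call a family of trigonometric polynomials *cheap* if there is an $n$ with the following property. For all $\Omega\ge1$ and $\tau,\eta\in(0,1]$, each member whose frequency parameters are at most $\Omega$ has a finite representation

$$p\equiv\sum_jw_jq_j^4+\sum_j\beta_jp_j+\sum_j\gamma_jK(a_jx).\tag{5}$$

Here $w_j\ge0$, the $q_j:\mathbb R\to[0,2]$ are smooth and even, the $p_j$ are monomials with frequencies at most $n\Omega$, and $0\le a_j\le\tau$. We also require

$$\sum w_j\le(2\Omega/\tau\eta)^n,\qquad\sum|\beta_j|+\sum|\gamma_j|(a_j/\tau)^5\le\eta .$$

In building (5), we may use members of families already known to be cheap, with nonnegative coefficients whose sum is at most a fixed power of $2\Omega/\tau\eta$. It suffices to represent them with a polynomially smaller $\eta$.

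**Lemma 2.** *The family of all monomials and their negatives is cheap.*

*Proof.* Let $\ell=\sum_{i\le4}\epsilon_iu_{a_i}$ with $\epsilon_i\in\{0,\pm1\}$. For $1\le j\le4$, expanding $\varepsilon^{-j}(1+\varepsilon\ell)^4$ with $\varepsilon=c\eta$ gives the following rule.

(★) If monomials of degree below $j$ are cheap with both signs, then $\ell^j$ is cheap.

Constants are invariant. So $\pm u_a$ are cheap, and then so is $\ell^2$.

By (4),

$$u_a^4-4u_{a/\sqrt2}^4\equiv\tfrac12(1+u_a)^4+\tfrac12(1-u_a)^4+2u_{\sqrt2a},$$

which is cheap. Iterate this identity $j$ times, where $j$ is the least integer with $2^{-j/2}(\Omega/\tau)^5\le\eta/2$. Then $4^j$ is polynomially bounded. With $a'=2^{-j/2}a\le\tau$, the remainder is

$$4^ju_{a'}^4=4^j\psi(a'\cdot)^4+4^jK(a'x),\qquad 4^j(a'/\tau)^5\le\eta/2 .$$

So $u_a^4$ is cheap. By (4), so are $-u_a^2$ and $-u_a^4$.

Next, $\pm2u_au_{a'}=(u_a\pm u_{a'})^2-u_a^2-u_{a'}^2$ is cheap. Rule (★) gives $\pm\ell^3$, and polarization gives every cubic monomial with both signs. Rule (★) then gives $\ell^4$, and hence

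$$12u_a^2u_{a'}^2=(u_a+u_{a'})^4+(u_a-u_{a'})^4-2u_a^4-2u_{a'}^4 .$$

By the second fact about $\Gamma$, the function $-u_a^2u_{a'}^2$ is equivalent to a sum of at most $|\Gamma|$ cheap monomials. So it is cheap too.

Finally, average $\ell^4$ over the signs with $\epsilon_1\epsilon_2\epsilon_3\epsilon_4$ equal to a prescribed value $\pm1$. This gives

$$\pm24\,u_{a_1}u_{a_2}u_{a_3}u_{a_4}+\sum_iu_{a_i}^4+6\sum_{i<j}u_{a_i}^2u_{a_j}^2,$$

and the last two sums can be cancelled. ∎

It remains to remove the errors. Let $n$ be the exponent from Lemma 2. For $h=\int e^{i\langle v,x\rangle}\hat h(dv)$, put $\|h\|=\int(1+|v|)^n|\hat h|(dv)$. The error terms in (5) satisfy

$$\|p_je^{-\tau^2|x|^2}\|\le C\Omega^n,\qquad\|K(a_jx)e^{-\tau^2|x|^2}\|\le C(a_j/\tau)^5 .$$

The second bound holds because every Schwartz seminorm of $K(\varepsilon y)e^{-|y|^2}$ is $O(\varepsilon^5)$, and substituting $y=\tau x$ does not increase the norm.

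A real $\Gamma_0$-invariant $h$ of finite norm is an integral of monomials against $\hat h$. The representations (5) are explicit and measurable in $v$. Integrating them with $\Omega=1+|v|$ gives

$$h\equiv\int q^4\,\Pi(dq)+r,\qquad|\Pi|\le(2/\tau\eta)^n\|h\|,\qquad\|re^{-\tau^2|x|^2}\|\le C\eta\|h\|.\tag{6}$$

Here $\Pi$ is a positive measure, and $r$ is real and $\Gamma_0$-invariant.

Fix $\eta$ with $C\eta\le2^{-n-1}$. Put $\tau_j=2^{-j}$, $\lambda_j=1+\sum_{i\ge j}\tau_i^2$ and $h_1=-(2+u_1)^4$. Apply (6) to $h_j$ with $\tau=\tau_j$, and let $h_{j+1}=r_je^{-\tau_j^2|x|^2}$. Then $\|h_j\|=O(2^{-(n+1)j})$ and $|\Pi_j|=O(2^{-j})$. Multiply the $j$-th relation by $e^{-\lambda_j|x|^2}$ and sum. The errors telescope, so

$$e^{-\lambda_1|x|^2}(2+u_1)^4+\sum_{j\ge1}e^{-\lambda_j|x|^2}\int q^4\,\Pi_j(dq)$$

is integrable and $\Gamma$-invariant. After normalization it is the density of a mixture $E\nu^{\otimes4}$, where $\nu$ has a smooth even density. The first term is a non-Gaussian component of positive weight. ∎

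## 5 The number of blocks

We now prove Theorem 3.

### 5.1 Lower bounds

A successful estimator distinguishes $\theta=0$ from $\theta=\pi/4$. The two laws of the data must therefore have total variation distance at least $1/3$.

*Length two.* Take the profile of Theorem 2(a) for $\theta=\pi/4$, and multiply both sources by a small constant. It then belongs to $\mathcal Q(\Delta)$ for all small $\Delta$, so $L_2(\Delta)=\infty$.

*Length three.* We use moment matching. Put $\delta=\sqrt{2\Delta}$. Let $\xi$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Its first three moments are those of a uniform sign. Define

$$f_\xi(x)=\tfrac{1+\xi}2\varphi(x-\delta)+\tfrac{1-\xi}2\varphi(x+\delta)=e^{-\delta^2/2}\varphi(x)(\cosh\delta x+\xi\sinh\delta x).$$

Since $f_\xi^{\otimes3}$ is cubic in $\xi$,

$$Ef_\xi^{\otimes3}=\tfrac12\varphi(\cdot-\delta)^{\otimes3}+\tfrac12\varphi(\cdot+\delta)^{\otimes3}.\tag{7}$$

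The function $f_\xi$ is positive on $|x|\le1/(2\delta)$. Let $p_\xi$ be its normalized restriction to that interval. Gaussian tail bounds give $\int(1+x^2)|p_\xi-f_\xi|\le Ce^{-c/\delta^2}$. So the variance of $p_\xi$ is

$$1+\delta^2(1-\xi^2)+O(e^{-c/\delta^2}),$$

which differs from $1$ by at least $\Delta$ in every block. The exponential moment in the definition of $\mathcal Q(\Delta)$ tends to $\sqrt2$ as $\delta\to0$. Hence $(p_\xi,\varphi)\in\mathcal Q(\Delta)$ for small $\Delta$.

Let $A$ be one of $I$ and $R_{\pi/4}$, and let $A'$ be the other. Mix this profile by $A$, and add to the whole block a shift $\pm\delta A'e_1$ with an independent uniform sign. The shift only changes the source means. By (7), both choices of $A$ give a block law within $Ce^{-c/\Delta}$, in total variation, of the law of

$$X_t=\epsilon\,\delta e_1+\epsilon'\delta R_{\pi/4}e_1+G_t,\qquad t=1,2,3 .$$

Here $\epsilon,\epsilon'$ are uniform signs and the $G_t$ are standard Gaussian vectors, all independent. Total variation is subadditive over blocks, so $L_3(\Delta)\ge e^{c/\Delta}$ after decreasing $c$.

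*Length $b\ge4$.* Use centered Gaussian sources with variances $(1\pm\Delta,1)$ and a uniform sign. For every $\theta$, the $\chi^2$-divergence of the block law from the standard Gaussian is

$$\tfrac12(1-\Delta^2)^{-b/2}+\tfrac12(1+\Delta^2)^{-b/2}-1=O_b(\Delta^4).$$

Since $1+\chi^2$ is multiplicative over blocks, $\Omega_b(\Delta^{-4})$ blocks are necessary.

### 5.2 Upper bounds

*Length $b\ge4$.* Regard the observations as complex numbers. The statistic $Y=\frac14(X_1-X_2)^2(X_3-X_4)^2$ has bounded variance, and $EY=e^{4i\theta}E(\sigma_1^2-\sigma_2^2)^2$. By Chebyshev's inequality, the argument of its average over $C\Delta^{-4}$ blocks gives the required estimate.

*Length three.* Project each block onto $\mathbb R^2\otimes W$. Let $P$ be the resulting law and $\hat P$ its empirical version from $L$ blocks. Write $d_W$ for the 1-Wasserstein distance. For laws on $\mathbb R^4$ with bounded second moment, $E\,d_W(\hat P,P)\le CL^{-1/4}$ [14].

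Let $\mathcal S_\vartheta$ consist of the reflections with normals $R_\vartheta e_i\otimes\alpha$ and $R_\vartheta e_i\otimes\alpha'$. Choose $\hat\theta$ to minimize $\max_{g\in\mathcal S_\vartheta}d_W(g\hat P,\hat P)$. Since $\mathcal S_\theta$ preserves $P$, every $g\in\mathcal S_{\hat\theta}$ satisfies $d_W(gP,P)\le4d_W(\hat P,P)$. The bound $L_3(\Delta)\le e^{C/\Delta^6}$ now follows from Markov's inequality and the next lemma.

**Lemma 3.** *Let $\mu\in\mathcal Q(\Delta)$, and let $\vartheta$ be at distance at least $\pi/16$ from $\theta$ modulo $\pi/2$. If $d_W(gP,P)\le\eta$ for all $g\in\mathcal S_\vartheta$, then $\eta\ge e^{-C/\Delta^6}$.*

*Proof.* We may assume that $\theta=0$ and that $\eta>0$ is below a small absolute constant.

*Approximate rotation invariance.* Let $U$ be spanned by $e_1\otimes\alpha$, $e_1\otimes\alpha'$ and $e_2\otimes\alpha$. By the argument of Section 3.2, the reflections with normals $e_1\otimes\alpha$, $e_1\otimes\alpha'$ and $R_\vartheta e_1\otimes\alpha$ generate a dense subgroup of $O(U)$.

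The Solovay–Kitaev theorem [15] provides an absolute $\varepsilon_0$ with the following property. Given an inverse-closed $\varepsilon_0$-net of $SO(3)$, every rotation is within $\eta$ of a product of at most $C\log^4(1/\eta)$ members of the net. The range of $\vartheta$ is compact, so even words of uniformly bounded length in our reflections form such a net. Each reflection is an isometry that moves $P$ by at most $\eta$. Hence

$$d_W(gP,P)\le C\sqrt\eta\qquad\text{for all }g\in SO(U).\tag{8}$$

Let $\omega=e^{2\pi i/3}$ and $\zeta=s_1(1)+\omega s_1(2)+\omega^2s_1(3)$. Up to scale, $\zeta$ is a complex coordinate on the plane $e_1\otimes W$. By (8), it can be coupled with a rotation invariant $\zeta'$ such that $|\zeta'|$ has the law of $|\zeta|$ and $E|\zeta-\zeta'|\le C\sqrt\eta$. We have $Ee^{u\zeta'}=1$ and

$$|e^{u\zeta}-e^{u\zeta'}|\le\min(1,|u||\zeta-\zeta'|)\,(|e^{u\zeta}|+|e^{u\zeta'}|).$$

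Cauchy–Schwarz and the sub-Gaussian bound give

$$|Ee^{u\zeta}-1|\le C\eta^{1/4}e^{Cu^2}\le1/\rho\qquad\text{for real }|u|\le\rho:=c\sqrt{\log(1/\eta)}.\tag{9}$$

*Small fourth cumulants.* Let $M$ be the moment generating function of the centered $\mu_1$, so that $|M(z)|\le e^{C|z|^2}$. There is an entire $\Phi$ with

$$E[e^{u\zeta}\mid\mu]=M(u)M(\omega u)M(\omega^2u)=\Phi(u^3).$$

It satisfies $\Phi(0)=1$ and $\log|\Phi(z)|\le C|z|^{2/3}$. For real $u$ the product equals $M(u)|M(\omega u)|^2$, so $\Phi\ge0$ on the real line. By (9) and concavity, $E\log\Phi\le1/\rho$ on $[-\rho^3,\rho^3]$.

In the upper or lower half-disc of radius $\rho^3$, the arc has harmonic measure at most $C|z|/\rho^3$ from $z$. Subharmonicity gives

$$E\log|\Phi(z)|\le(1+C|z|)/\rho\qquad(|z|\le\rho^3).$$

Let $r_0\in(0,\infty]$ be the least modulus of a zero of $\Phi$. Jensen's formula on $|z|=2r$ yields $\Pr(r_0\le r)\le Cr/\rho$ for $1\le r\le\rho$.

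The function $M$ has no zero in $|z|<r_0^{1/3}$. The Borel–Carathéodory inequality for $\log M$, together with the moment bound, shows that the fourth cumulant of $\mu_1$ satisfies $|\kappa_1|\le C\min(1,r_0^{-2/3})$. Summing over dyadic ranges of $r_0$ gives $E|\kappa_1|\le C\rho^{-2/3}$. The same argument applies to the fourth cumulant $\kappa_2$ of $\mu_2$.

*Small contrast.* Put $Z_i=(s_i(1)-s_i(2))/\sqrt2$. Rotation by $\pi/4$ changes the sign of $\operatorname{Re}(Z_1+iZ_2)^4$. By (8) and Cauchy–Schwarz, its expectation is $O(\eta^{1/4})$. Direct calculation gives

$$E\operatorname{Re}(Z_1+iZ_2)^4=3E(\sigma_1^2-\sigma_2^2)^2+\tfrac12E(\kappa_1+\kappa_2).$$

Thus $\Delta^2\le C\rho^{-2/3}$, that is, $\log(1/\eta)\le C\Delta^{-6}$. ∎

## 6 Conclusion

No choice of contrast, Fisher-like or otherwise, separates every separable profile from blocks of two observations. Three observations always determine the mixing matrix of such a profile. In the setting of Theorem 3, a fourth observation reduces the number of blocks from exponential to polynomial in $1/\Delta$.

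Three questions remain. The exponents $1$ and $6$ in Theorem 3 do not match. The exponential lower bound uses unknown block means of size $O(\sqrt\Delta)$, and we have not determined the rate for centered sources. Finally, we have proved the converse of Theorem 1(b) only for two sources.
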